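# Decomposing Totally Unimodular Stochastic Programs with Totally Unimodular Masters

Claude

*Autonomous unpublished manuscript*

Kong, Schaefer and Ahmed asked whether the master problem of the L-shaped method should be solved as a linear or an integer program when a two-stage stochastic program is totally unimodular (TU). We show that a different master removes this choice. For TU programs with $n$ bounded first-stage variables and relatively complete recourse, we give a randomized decomposition method whose masters are themselves TU. With high probability its error bound halves in every iteration, whatever the dimension and the number of scenarios. An iteration solves each subproblem at most $n+2$ times. For a given accuracy, the number of scenarios kept in a master has a bound that is polynomial in $n$ and independent of the total number of scenarios. We also show that neither choice is safe in the unmodified L-shaped method. Each master can need exponentially more iterations than the other, even with simple recourse and polynomially bounded data, however ties are broken.

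Key words: Stochastic Integer Programming; Total Unimodularity; Decomposition; Iteration Complexity

---

## 1. Introduction

We study two-stage stochastic programs with $K$ scenarios, written in extensive form as

$$\min\; c^Tx+\sum_{k=1}^K p^k(d^k)^Ty^k \tag{1}$$

subject to

$$Ax\ge a,\qquad T^kx+W^ky^k\ge h^k,\quad 1\le k\le K, \tag{2}$$

$$x\in\mathbb Z^n_+,\qquad y^k\ge 0,\quad 1\le k\le K. \tag{3}$$

The $p^k$ are probabilities, the vectors $a$ and $h^k$ are integral, and any components of $y^k$ may be required to be integers. Following Kong, Schaefer and Ahmed [10], we call the program *totally unimodular* (TU) if the coefficient matrix $B$ of (2) is TU.

Let $X=\{x\in\mathbb R^n_+:Ax\ge a\}$, and put

$$Q_k(x)=\min\{(d^k)^Ty: W^ky\ge h^k-T^kx,\ y\ge0\},\qquad F(x)=c^Tx+\sum_kp^kQ_k(x). \tag{4}$$

Solving a TU program amounts to finding an integral minimizer of the convex function $F$ over $X$ [10, Section 4].

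When $K$ is large, the standard tool is the L-shaped method [17], which passes over all scenarios once per iteration. Its cuts destroy total unimodularity. One must therefore choose between an *LP master*, which is easy to solve but proposes fractional points, and an *IP master*, which is harder but proposes integral ones. The experiments in [10] favor the IP master for large $K$, because it tends to save iterations. This raises two questions. How few iterations does a TU program need? Is either master reliably better?

Our main result, Theorem 4, addresses the first question when $X$ is bounded and every $Q_k$ is finite on $X$. It gives a randomized method that reduces the error to a fraction $\epsilon$ of the range of $F$ in $\lceil\log_2(1/\epsilon)\rceil$ iterations, with any prescribed confidence. This count depends on neither $n$ nor $K$. Each iteration solves every subproblem at most $n+2$ times, together with polynomially many small masters. The masters are TU, so linear programming solves them in integers.

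Theorem 5 answers the second question negatively. On TU programs with simple recourse, the iteration counts of the two L-shaped masters can be controlled independently of each other.

Earlier work on TU stochastic programs [10, 16] gives conditions for total unimodularity. General iteration bounds come from convex optimization and grow with the dimension. The center-of-gravity method uses $O(n\log(1/\epsilon))$ consecutive passes [12, Section 3.2]. Our method solves the same order of subproblems in a factor of order $n$ fewer passes. The pass bounds of sampling methods for linear programs with many constraints are also at least linear in the dimension [1]. For sums of submodular functions on $n$ elements, the method of Axiotis et al. [2] uses $\tilde O(n^2)$ iterations. A method that sees only polynomially many values of a submodular objective per round needs $\tilde\Omega(n^{1/3})$ rounds [3]. That bound does not apply here, because our masters contain entire scenarios.

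Several ingredients have precedents. Keeping scenarios in the master is the idea of partial Benders decomposition [4]. Proposition 3 is a counterpart, for recourse functions, of the approximation of nonnegative submodular functions by directed cuts [5]. That approximation was used for minimization in [2] and for importance sampling by Kenneth and Krauthgamer [9]. Jambulapati et al. [8] repeatedly sparsify the error of a linearization in regression problems. On the negative side, the classical exponential example for Kelley's cutting-plane method [12, Section 3.3] is nonpolyhedral and relies on unfavorable tie-breaking.

Section 2 shows that almost all scenarios of a TU program share a small set of directions. Section 3 uses these directions to bound the error of a cut. Section 4 presents the method, Section 5 compares the two L-shaped masters, and Section 6 concludes.

## 2. The Directions of a Scenario

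We use standard facts about TU matrices [15, Chapter 19] and two classical theorems.

**Theorem 1** *(Heller [6]; see also [13, Section 14.10]) Suppose the rows of a TU matrix of rank $j$ are distinct, nonzero and closed under negation. Then there are at most $j(j+1)$ rows. If there are exactly $j(j+1)$, they are the differences $v_l-v_i$, $l\ne i$, of affinely independent points $v_0,\dots,v_j$.*

In the case of equality such points are easy to find. Take $v_0=0$ together with a maximal set of rows whose pairwise differences are rows.

A nonzero vector of a linear subspace is *elementary* if its support is minimal.

**Theorem 2** *(Rockafellar [14]) Every vector $z$ of a subspace is a sum of elementary vectors of that subspace that conform to $z$. That is, each nonzero entry of a summand has the sign of the corresponding entry of $z$.*

Join two rows of $W^k$ when some column is nonzero in both. The connected components of this graph split the subproblem of scenario $k$ into independent linear programs, which we call *blocks*.

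**Definition 1** *Consider a scenario or a block with matrices $(T,W)$. A* tableau *is a matrix $C^{-1}T$, where $C$ is a basis of $(W\,|\,{-I})$. A* direction *is a nonzero row of a tableau, or the negative of such a row.*

The directions of a scenario are those of its blocks.

**Example 1** *Let $T=I$, and let $W$ be a single column of ones with cost 1. The recourse function is $\max_i(h_i-x_i)^+$. Its directions are the differences of the points $0,e_1,\dots,e_n$, where the $e_i$ are the unit vectors.*

**Proposition 1** *Suppose every $W^k$ is TU. Then $B$ is TU if and only if every matrix obtained by stacking $A$ and one tableau from each scenario is TU.*

**Proof:** The matrix $B$ is TU exactly when all maximal minors of $(B\,|\,{-I})$ lie in $\{0,\pm1\}$. A nonzero maximal minor uses linearly independent columns from each $(W^k\,|\,{-I})$. Extend these columns to a basis $C_k$, which has determinant $\pm1$, and multiply the rows of scenario $k$ by $C_k^{-1}$. The chosen columns become unit vectors. Expanding along them and along the chosen slack columns of $A$ leaves a minor of the stacked matrix. Every nonzero minor of a stacked matrix arises in this way, up to sign. □

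From here to the end of Section 4, $B$ is TU. In particular, all directions lie in $\{0,\pm1\}^n$.

**Proposition 2** *If the matrix $T$ of a block has rank $j$, then one can list in polynomial time $j(j+1)$ distinct directions of the block, closed under negation.*

**Proof:** Order the rows so that the first $i$ rows induce a connected graph for every $i$. For $l\le i$, take a shortest path from $i$ to $l$ in that graph. For each pair of consecutive rows on the path, choose a column of $W$ that is nonzero in both. This column is zero in all other rows of the path.

Hence there is a vector $u^{il}$ that is orthogonal to the chosen columns, has entries $\pm1$ on the path and $0$ elsewhere, and has $i$th entry 1. The chosen columns, the slack columns off the path, and slack column $i$ form a basis $C$. The vector $-u^{il}$ is a row of $C^{-1}$, so $(u^{il})^TT$ is zero or a direction.

For fixed $i$, the vectors $u^{il}$ form a triangular system when ordered by path length. Their images $(u^{il})^TT$ therefore span the same space as the first $i$ rows of $T$. Suppose row $i$ raises the rank of these rows from $j'-1$ to $j'$. Then all the images lie outside the span of the first $i-1$ rows. List $j'$ independent ones and their negatives. In total this gives $2(1+\dots+j)$ distinct directions. □

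**Theorem 3** *In polynomial time one can find a set $E$ of fewer than $n^3$ scenarios and a set $R=-R$ of $N\le n(n+1)$ nonzero vectors, containing the unit vectors and the nonzero rows of $A$, such that:*

*(a) For each block of a scenario outside $E$, the directions lie in $R$. They are exactly the differences of at most $n+1$ affinely independent points.*

*(b) The matrix $B$ remains TU when the vectors of $R$ are added as first-stage rows.*

**Proof:** List directions for every block by Proposition 2, and start with $E=\emptyset$. While some vector is listed by at least one but fewer than $n$ scenarios outside $E$, move those scenarios into $E$.

The vectors used in different steps are distinct up to sign, and they are directions of distinct scenarios. By Proposition 1 they form a TU matrix. Theorem 1 then allows at most $n(n+1)/2$ steps, so $|E|<n^3$.

Let $R$ consist of the directions listed by scenarios outside $E$, the nonzero rows of $A$, the unit vectors, and the negatives of all these. Stack $R$ with one tableau from each scenario in $E$. A square submatrix has at most $n$ rows. Each listed direction in $R$ belongs to at least $n$ scenarios outside $E$, so those occurring in the submatrix can be assigned to distinct such scenarios. By Proposition 1 the stacked matrix is TU. In particular $N\le n(n+1)$.

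Now let $r$ be any direction of a block of a scenario $k\notin E$. Assign $r$ to scenario $k$. Any $n-1$ listed directions in $R$ can be assigned to distinct other scenarios, so $R\cup\{\pm r\}$ is TU. If the block's matrix $T$ has rank $j$, its row space already contains $j(j+1)$ listed directions. By Theorem 1, $r$ is one of them, and (a) follows.

By (a), tableaux of scenarios outside $E$ add only zero or repeated rows to the stacked matrix above. Proposition 1 now gives (b). □

## 3. Bounding the Error of a Cut

In this section and the next, $X$ is nonempty and contained in $[0,U]^n$ for an integer $U\ge1$. We also assume *relatively complete recourse*, meaning that every $Q_k$ is finite on $X$. Put

$$F^*=\min_XF,\qquad D=\max_XF-F^*.$$

For a block $\beta$ with data $(T,W,h,d)$, let $Q_\beta$ be its value function. Thus $Q_k$ is the sum of $Q_\beta$ over the blocks of scenario $k$. A *cut* of $\beta$ is a function $\ell(x)=u^T(h-Tx)$ with $u^T(W\,|\,{-I})\le(d^T\,|\,0)$. Every cut is a lower bound on $Q_\beta$, and solving the block at a point of $X$ gives a cut that is tight there.

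The next inequality controls a cut at points that may lie far outside the convex hull of the points at which it was tested.

**Proposition 3** *Let $x,z_1,\dots,z_q\in X$, with $q\ge1$. Suppose that for each direction $r$ of a block $\beta$ there is an $i$ with $r^Tz_i\ge r^Tx$. Then every cut $\ell$ of $\beta$ satisfies*

$$Q_\beta(x)-\ell(x)\le\sum_{i=1}^q\big(Q_\beta(z_i)-\ell(z_i)\big). \tag{5}$$

**Proof:** Let $u_0$ define $\ell$, and let $u$ be dual optimal at $x$. Apply Theorem 2 to $(u-u_0)^T(W\,|\,{-I})$ in the row space of $(W\,|\,{-I})$. This writes $u-u_0$ as a sum of vectors $g$ for which $g^T(W\,|\,{-I})$ is elementary and conforming.

The columns orthogonal to such a $g$ span a hyperplane, so $g$ is a multiple of a row of a basis inverse. Hence $-g^TT$ is zero or a positive multiple of a direction. Assign $g$ to an index $i$ with $-g^TTz_i\ge-g^TTx$, and let $u_i$ be the sum of the vectors assigned to $i$.

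By conformity, each entry of $(u_0+u_i)^T(W\,|\,{-I})$ lies between the corresponding entries for $u_0$ and $u$. Thus $u_0+u_i$ defines a cut, and

$$Q_\beta(x)-\ell(x)=\sum_iu_i^T(h-Tx)\le\sum_iu_i^T(h-Tz_i)\le\sum_i\big(Q_\beta(z_i)-\ell(z_i)\big).\qquad\square$$

A *region* is a nonempty subset of $X$ of the form $Y=\{x:r^Tx\le b_r,\ r\in R\}$ with integral $b_r$. Regions are integral polytopes, and $X$ is a region.

**Proposition 4** *Let $Y$ be a region. Let $v_0,\dots,v_j$ be the points given by Theorem 3(a) for a block, and let $z_i$ be a vertex of $Y$ maximizing $\sum_l(v_l-v_i)^Tx$. Then $z_i$ maximizes $(v_l-v_i)^Tx$ over $Y$ for every $l$.*

**Proof:** Suppose $(v_l-v_i)^T(x-z_i)>0$ for some $x\in Y$. Apply Theorem 2 to the image of $x-z_i$ in the subspace $\{(r^Tg)_{r\in R}:g\in\mathbb R^n\}$. Some summand comes from a vector $g$ with $\lambda=(v_l-v_i)^Tg>0$. By conformity, $z_i+g\in Y$.

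Since its image is elementary, $g$ is orthogonal to $n-1$ independent members of $R$. Cramer's rule and total unimodularity give $r^Tg\in\{0,\pm\lambda\}$ for all $r\in R$. For every $l'$ we obtain

$$(v_{l'}-v_i)^Tg=\lambda+(v_{l'}-v_l)^Tg\ge0.$$

So $z_i+g$ has a larger objective value than $z_i$, a contradiction. □

**Definition 2** *Let $Y$ be a region and let $\beta$ be a block of a scenario $k\notin E$. Call the points $z_0,\dots,z_j$ of Proposition 4 its* corners. *Let $\bar z$ be their mean, let $\ell_\beta$ be a cut that is tight at $\bar z$, and put*

$$\sigma_\beta=\sum_{i=0}^jQ_\beta(z_i)-(j+1)Q_\beta(\bar z). \tag{6}$$

*Let $\ell_k$ and $\sigma_k$ be the sums of $\ell_\beta$ and $\sigma_\beta$ over the blocks of scenario $k$, and let $\sigma=\sum_{k\notin E}p^k\sigma_k$.*

Blocks are independent, so one solve of the subproblem can evaluate each block at a different point. Once the corners are known, $n+2$ solves therefore give $\ell_k$ and $\sigma_k$.

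**Proposition 5** *(a) For $k\notin E$ and $x\in Y$, we have $0\le Q_k(x)-\ell_k(x)\le\sigma_k$.*

*(b) Suppose that for each $r\in R$, some maximizer $w_r$ of $r^Tx$ over $Y$ satisfies $F(w_r)\le F^*+\gamma$. Then $\sigma\le(n+1)N\gamma$.*

**Proof:** By Proposition 4, inequality (5) applies to the corners and any $x\in Y$. Since $\ell_\beta$ is affine and tight at $\bar z$, the right-hand side of (5) equals $\sigma_\beta$. Summing over blocks proves (a).

For (b), let $\bar w$ be the mean of the $w_r$, and let $\ell'$ be a cut of $\beta$ that is tight at $\bar w$. Applying (5) to the points $w_r$ gives

$$\max_Y(Q_\beta-\ell')\le\sum_{r\in R}Q_\beta(w_r)-NQ_\beta(\bar w).$$

Expression (6) is unchanged when $Q_\beta$ is replaced by the nonnegative function $Q_\beta-\ell'$. Hence $\sigma_\beta\le(n+1)\max_Y(Q_\beta-\ell')$.

Multiply by the probabilities and sum over all blocks outside $E$. The corresponding terms for scenarios in $E$ are nonnegative by convexity, and the term for $c^Tx$ is zero. Therefore

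$$\sigma\le(n+1)\Big(\sum_{r\in R}F(w_r)-NF(\bar w)\Big)\le(n+1)N\gamma.\qquad\square$$

## 4. Optimizing with Totally Unimodular Masters

The method represents the scenarios outside $E$ by one aggregated cut. It corrects this cut with a sample of scenarios, drawn according to their possible errors.

Fix a reduction factor $\rho\ge2$, a number of iterations $t$, and a failure probability $\delta\in(0,1)$. Put

$$\varepsilon=\frac1{4\rho(n+1)N},\qquad s=\left\lceil\frac{n\ln(U+1)+\ln(2t/\delta)}{2\varepsilon^2}\right\rceil. \tag{7}$$

Compute $E$ and $R$, set $Y=X$, and repeat the following steps $t$ times.

1. For each $k\notin E$, compute $\ell_k$ and $\sigma_k$ for the region $Y$.

2. Draw $k_1,\dots,k_s$ independently, choosing $k\notin E$ with probability $p^k\sigma_k/\sigma$. Define
$$\hat F(x)=c^Tx+\sum_{k\in E}p^kQ_k(x)+\sum_{k\notin E}p^k\ell_k(x)+\frac\sigma s\sum_{i=1}^s\frac{Q_{k_i}(x)-\ell_{k_i}(x)}{\sigma_{k_i}}. \tag{8}$$
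If $\sigma=0$, draw nothing and omit the last term.

3. Find an integral minimizer $\hat x$ of $\hat F$ over $Y$.

4. For each $r\in R$, find by bisection the largest integer $b_r$ such that
$$\min\{\hat F(x):x\in Y,\ r^Tx\ge b_r\}\le\hat F(\hat x)+2\varepsilon\sigma.$$
Then replace $Y$ by $\{x:r^Tx\le b_r,\ r\in R\}$.

The *masters* are the minimization problems in Steps 3 and 4, written in extensive form.

**Theorem 4** *Consider a TU stochastic program with $\emptyset\neq X\subseteq[0,U]^n$ and relatively complete recourse.*

*(a) Every master is a linear program with a TU matrix and an integral right-hand side. It contains*
$$O\big(\rho^2n^6(n\log(U+1)+\log(t/\delta))\big)$$
*scenarios.*

*(b) An iteration solves $O(n^2\log(nU+1))$ masters and solves each subproblem at most $n+2$ times. It also finds at most $n+1$ corners per block, each by a linear program with $n$ variables and $N$ constraints.*

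*(c) With probability at least $1-\delta$, the last integral point $\hat x$ satisfies $F(\hat x)-F^*\le\rho^{-t}D$.*

**Proof:** In (8), each $Q_k$ has a nonnegative coefficient, at most $|E|+s$ of these coefficients are positive, and all other terms are affine. A master is thus an extensive form on these scenarios, with first-stage rows from $R$. It is TU by Theorem 3(b), which proves (a). Part (b) follows from Definition 2 and the fact that $r^Tx$ varies by at most $nU$ on $X$.

For (c), fix an integral optimal solution $x^*$. Say that a region $Y$ has *accuracy* $\gamma$ if it contains $x^*$ and satisfies the hypothesis of Proposition 5(b). The region $X$ has accuracy $D$. Suppose an iteration starts from a region of accuracy $\gamma$.

For a fixed $x\in Y$, the $s$ fractions in (8) are independent and lie in $[0,1]$ by Proposition 5(a). Scenarios with $\sigma_k=0$ have no error on $Y$, so the expectation of $\hat F(x)$ is $F(x)$. Hoeffding's inequality [7] gives

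$$\Pr\big(|\hat F(x)-F(x)|>\varepsilon\sigma\big)\le2e^{-2s\varepsilon^2}.$$

There are at most $(U+1)^n$ integral points in $Y$. With probability at least $1-\delta/t$, therefore,

$$|\hat F(x)-F(x)|\le\varepsilon\sigma\quad\text{for all }x\in Y\cap\mathbb Z^n. \tag{9}$$

Assume (9), and let

$$Z=\{x\in Y\cap\mathbb Z^n:\hat F(x)\le\hat F(\hat x)+2\varepsilon\sigma\}.$$

Then $x^*\in Z$, because $\hat F(x^*)\le F(\hat x)+\varepsilon\sigma\le\hat F(\hat x)+2\varepsilon\sigma$. Moreover, every $x\in Z$, including $\hat x$, satisfies

$$F(x)\le\hat F(x^*)+3\varepsilon\sigma\le F^*+4\varepsilon\sigma\le F^*+\gamma/\rho.$$

The last inequality uses Proposition 5(b) and (7).

Every feasible master has an integral optimal solution, so Step 4 computes $b_r=\max\{r^Tx:x\in Z\}$. The new region lies in $Y$, contains $Z$, and has a maximizer of each $r\in R$ in $Z$. It thus has accuracy $\gamma/\rho$. Induction and a union bound over the $t$ iterations prove (c). □

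When $T^k$ and $W^k$ do not depend on $k$, all scenarios can use the same corners.

**Corollary 1** *Suppose in addition that $c$ and the $d^k$ are integral and that every $p^k$ is a multiple of $1/\Delta$ for a positive integer $\Delta$. If $\rho^t>\Delta D$, then the last $\hat x$ is optimal with probability at least $1-\delta$.*

**Proof:** At integral points each $Q_k$ is an integer, so $F$ is a multiple of $1/\Delta$. By Theorem 4(c), the error is less than $1/\Delta$. □

For example, take $K$ equally likely scenarios with integral costs and $D\le K^{O(1)}$. With $\rho=2$, the exact optimum is found in $O(\log K)$ iterations. With $\rho=K^\alpha$ for fixed $\alpha>0$, it is found in $O(1/\alpha)$ iterations, using masters with $K^{2\alpha}\,\mathrm{poly}(n,\log U,\log(1/\delta))$ scenarios.

## 5. Comparing the Two Masters of the L-shaped Method

We now turn to the unmodified L-shaped method. Its master minimizes $c^Tx+\theta$ subject to the first-stage constraints and the cuts found so far. The IP master also requires $x$ to be integral. In the first iteration $\theta$ is omitted and treated as $-\infty$. The method stops if $\theta$ is at least the expected recourse cost at $x$, and otherwise adds the optimality cut at $x$.

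A *run* may use any optimal master solutions and any optimal dual solutions. Rules that select among optimal duals, such as that of Magnanti and Wong [11], are therefore covered.

**Theorem 5** *Let $\kappa\ge1$ be an integer, and let $\varphi$ be a formula in conjunctive normal form on $\nu\ge1$ variables with $\#\varphi$ satisfying assignments. In time polynomial in $\kappa+\nu+|\varphi|$, one can construct an integer $L$ and a TU stochastic program with simple recourse and binary first-stage variables such that:*

*(a) $L$ and all data are polynomially bounded integers;*

*(b) every run with the LP master takes exactly $L+2^\kappa+1$ iterations;*

*(c) every run with the IP master takes exactly $L+\#\varphi+2$ iterations.*

The idea of the proof is that the early cuts of a TU program can install an arbitrary linear system in the master. The later iterations then carry out the following process on that system.

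**Definition 3** *A* shortage process *consists of a box $0\le x_j\le U_j$, a system of linear constraints, an objective $c^Tx$, a number $v\ge1$, and a list of affine functions, called* sensors, *that are nonnegative on the box. All data are integers.*

*A* step *minimizes $c^Tx$ over the current constraints and finds the set $S$ of sensors with value less than 1. If $S$ is empty, the process stops. Otherwise it adds the constraint that the sensors in $S$ sum to at least $v+|S|$. The LP version uses real $x$, and the IP version uses integral $x$.*

*The process is $\Lambda$-*regular *if the following hold at every step of every run of either version. The problem is feasible, and no sensor equals 1 at an optimal solution. In the LP version, some optimal multipliers of the constraints other than the box have absolute sum at most $\Lambda$.*

**Proposition 6** *From a $\Lambda$-regular shortage process one can construct an integer $L$ and a TU program with simple recourse with the following property. Every run with either master consists of $L$ iterations, then one iteration for each step of a run of the corresponding version of the process, and then one final iteration. The construction time, $L$ and the data are polynomial in $\Lambda$ and the unary size of the process.*

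**Proof:** *Normalization.* Increase $\Lambda$ to an integer that is at least the range of $c^Tx$ on the box. Let $\mathrm{opt}$ be the optimal value at some step. If a point $x$ of the box, integral in the IP version, violates each current constraint by at most $\lambda$, then

$$c^Tx\ge\mathrm{opt}-\Lambda\lambda. \tag{10}$$

In the LP version this is weak duality. In the IP version, either $x$ is feasible or $\lambda\ge1$.

Introduce a bounded variable for each sensor and for the slack of each inequality. Then introduce a complement $U_j-x_j$ for every variable, and use it to remove negative coefficients. The system becomes $e_i^Tx=f_i$, $1\le i\le q$, with nonzero vectors $e_i\ge0$, and the sensors become coordinates $x_j$, $j\in J$. Violations change by at most a polynomial factor, so (10) persists with a polynomially larger $\Lambda$.

*Construction.* Put

$$U=\max_jU_j,\qquad m_i=\sum_je_{ij},\qquad L=2q+1,\qquad G=U+2+\max_im_i.$$

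Let $V$ be the least multiple of $v$ with $V\ge(1+\max_im_i)(LG+U)$. Choose $g_i\in\{1,\dots,m_i+1\}$ so that

$$D_i=\frac{V+m_i(U+1)+g_i-f_i}{m_i+1}$$

is an integer. Feasibility gives $0\le f_i\le m_iU$, so $D_i\ge LG+U$.

The first-stage variables are $x$, restricted to its box, and nonnegative variables $u_1,\dots,u_L,w$. For $i\le q$ the upper bound on $u_{2i-1}$ is $D_i$. The upper bound on the other $u_k$ and on $w$ is $V+1$. The remaining first-stage constraints are

$$u_k+u_{k+1}+w\ge kG,\qquad1\le k<L. \tag{11}$$

There is one scenario. It charges for the shortage in each of the following rows, in proportion to the row's weight.

| Group | Rows | Weight |
|---|---|---|
| $0$ | $w\ge V$ | $1$ |
| $2i-1$ | $x_j+u_{2i-1}+w\ge U+1$, for $e_{ij}>0$ | $e_{ij}$ |
| $2i-1$ | $u_{2i-1}+w\ge g_i$ | $1$ |
| $2i$ | $u_{2i}+w\ge1$ | $1$ |
| $L$ | $x_j+u_L+w\ge1$, for $j\in J$ | $V/v$ |

Form a directed tree with a central arc $w$. The arcs $x_j$ and the even-indexed $u_k$ enter its tail, and the odd-indexed $u_k$ leave its head. Every row in (11) and in the table is a directed path in this tree. These rows thus form the transpose of a network matrix. Simple recourse adds only signed unit columns, so the program is TU.

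Let $\Lambda_1=\Lambda(|J|+1)+1$ and

$$\psi(x,u)=c^Tx+\Lambda_1\Big(2\sum_ie_i^Tx+2\sum_{k<L}u_k+u_L\Big).$$

Let $\Omega$ be the total weight of all rows, and let $H=1+\Omega\|\psi\|_1$, where the norm is that of the coefficient vector. The first-stage cost is $\psi+Hw$, and a unit of weighted shortage costs $2H$. After rescaling $\theta$, the master minimizes $\psi+Hw+2H\theta$.

At a point where no row of the table is tight, the cut is unique. It says that $\theta$ is at least the weighted sum of the linear shortage expressions of the violated rows. The cuts that matter combine group 0 with group $2i-1$, with group $2i$, or with a nonempty set $S$ of rows of group $L$. At $w=\theta=0$ they read, respectively,

$$e_i^Tx-f_i\ge(m_i+1)(D_i-u_{2i-1}), \tag{12}$$

$$u_{2i}\ge V+1, \tag{13}$$

$$\sum_{j\in S}x_j+|S|u_L\ge v+|S|. \tag{14}$$

*The variables $w$ and $\theta$ stay at zero.* Consider a master whose cuts are $\theta\ge0$ and cuts of these three types. Suppose an optimal solution has $\lambda=\theta+\Omega w>0$. In the IP master, $\lambda$ is an integer.

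Set $w=\theta=0$, and raise each $x_j$ and $u_k$ by $\lambda$ or to its upper bound, whichever comes first. Before the raise, each constraint (11)–(14) of the master is violated by at most $\lambda$. Each is a covering constraint with integer coefficients and holds when its variables are at their upper bounds. The new point is therefore feasible. The raise costs at most $\lambda\|\psi\|_1<Hw+2H\theta$, a contradiction. The same argument gives $w=0$ in the first master.

*The first $L$ iterations.* Let $1\le k<L$. Suppose $w=\theta=0$, the cuts of groups $1,\dots,k-1$ are present, and no later group has been cut. By (12) and (13), $u_l\ge LG$ for $l<k$, so the first $k-1$ rows of (11) hold automatically. The variables $u_k,\dots,u_L$ appear in no cut, and their cost is

$$\Lambda_1\Big(u_k+\sum_{l=k}^{L-1}(u_l+u_{l+1})\Big).$$

Its unique minimizer has $u_k=0$ and makes the remaining rows of (11) tight:

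$$(u_{k+1},u_{k+2},u_{k+3},u_{k+4},\dots)=(kG,\ G,\ (k+1)G,\ 2G,\dots).$$

These values lie in $[G,LG]$. Hence all rows of groups 0 and $k$ are violated, all other rows are strictly satisfied, and the cut of group $k$ is generated.

In particular, iteration 1 generates the cut of group 1. In iteration 2 this is the only cut. Substituting it for $\theta$ gives $w$ a negative cost, so $w=V+1$ and $\theta<0$. Every row of the table is then strictly satisfied, and the new cut is $\theta\ge0$. Iterations $3,\dots,L$ generate the cuts of groups $2,\dots,L-1$.

*The simulation.* Suppose the cuts added since iteration $L$ are those of type (14) for the sets $S$ of a partial run of the process. By (12), the surplus $\pi_i=e_i^Tx-f_i$ is nonnegative and $u_{2i-1}\ge D_i-\pi_i/2$. Put $\lambda=\sum_i\pi_i+u_L$. The point $x$ violates the constraints of the process by at most $(|J|+1)\lambda$. Thus (10) gives

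$$\psi\ge C+c^Tx+\Lambda_1\lambda\ge C+\mathrm{opt}+\lambda,\qquad C=2\Lambda_1\sum_i(f_i+D_i+V+1).$$

The value $C+\mathrm{opt}$ is attained by an optimal solution of the process, with $u_L=0$ and all other $u_k$ at their upper bounds. Every optimal master solution therefore has $\lambda=0$, and its $x$ is optimal for the process. Groups $1,\dots,L-1$ are strictly satisfied, and no sensor equals 1. So the new cut is (14) for the next set $S$, unless that set is empty.

*Termination.* The method cannot stop while $w=\theta=0$, since the weighted shortage is then at least $V$. When $S$ is empty, the new cut is $\theta+w\ge V$. In the next master, any solution with $w<V$ is improved by setting $(w,\theta)=(V,0)$. This is feasible because there is no shortage when $w\ge V$. Hence the next optimum has $w\ge V$, and the method stops. □

**Proposition 7** *For $\kappa$ and $\varphi$ as in Theorem 5, there is a 3-regular shortage process of polynomial unary size whose LP version always takes $2^\kappa$ steps and whose IP version always takes $\#\varphi+1$ steps.*

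**Proof:** Let $v=4\kappa^2$ and $M=v+\nu$. The variables are $\xi_j,\eta_j\in[0,M]$ for $1\le j\le\kappa$, and $y,\tau,\omega,z_1,\dots,z_\nu\in[0,1]$. Put $\eta_{\kappa+1}=0$. Minimize $\eta_1+\omega+(\kappa+2)\tau$ subject to

$$\tau\ge2y-1,\qquad\tau\ge1-2y,\qquad\omega+\tau\ge1,\qquad2\eta_j\ge\xi_j+\eta_{j+1}\quad(1\le j\le\kappa).$$

For each clause, also require that $\omega$ plus the sum of its literals be at least 1, where a literal is $z_i$ or $1-z_i$. The sensors are $\xi_i+\xi_j+2\tau$ for all $\kappa^2$ ordered pairs $(i,j)$, together with $M(z_i+\omega)$ and $M(1-z_i+\omega)$ for each $i$.

*The IP version.* Integrality of $y$ forces $\tau=1$, so the pair sensors are at least 2. As long as some satisfying assignment has not been excluded, every optimum has $\omega=0$ and $z=z^*$ for such an assignment $z^*$. Exactly $\nu$ sensors are zero, and the others exceed 1. The new constraint is

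$$\|z-z^*\|_1+\nu\omega\ge1.$$

It excludes only the points with $z=z^*$ and $\omega=0$. After $\#\varphi$ steps every optimum has $\omega=1$, and the next step stops the process.

*The LP version.* Let $\alpha(i)=v/(2i)+i/2$. On $\{1,\dots,\kappa\}$ this function is decreasing, with values in $[2,M]$. For $P\subseteq\{1,\dots,\kappa\}$ and $j\notin P$, put $P_j=\{i\in P:i<j\}\cup\{j\}$.

We claim that the steps run through all sets $P$ in decreasing lexicographic order of their incidence vectors, and that every optimum at the step for $P$ satisfies

$$\tau=0,\qquad\omega=1,\qquad\xi_j=0\ \ (j\in P),\qquad\xi_j=\alpha(|P_j|)\ \ (j\notin P). \tag{15}$$

At such a point the sensors indexed by $P\times P$ are zero, and all others exceed 1. The process stops if $P=\emptyset$. Otherwise the new constraint, divided by $2|P|$, is

$$\sum_{j\in P}\xi_j+|P|\tau\ge\alpha(|P|). \tag{16}$$

Assume the claim for all sets before $P$. The values (15) extend to a feasible point by taking $y=1/2$ and making the constraints on $\eta$ tight. Indeed, an earlier set $P'$ contains $P_j$, where $j$ is the first index at which it differs from $P$. Hence $\sum_{i\in P'}\xi_i\ge\alpha(|P_j|)\ge\alpha(|P'|)$.

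Each $P_j$ precedes $P$. Give multiplier $2^{-j}$ to its constraint (16), multiplier $2^{-j}$ to the $j$th constraint on $\eta$, and multiplier 1 to $\omega+\tau\ge1$. Summing shows that the objective is at least

$$1+\sum_{j\notin P}2^{-j}\alpha(|P_j|)+2^{-\kappa}\sum_{i\in P}\xi_i+\tau.$$

The point above attains the constant part of this bound. At every optimum the last two terms therefore vanish and the constraints used are tight, which gives (15). The multipliers are optimal and sum to at most 3. □

**Proof of Theorem 5:** Apply Proposition 6 to the process of Proposition 7. Then replace each first-stage variable having upper bound $b$ by a sum of $b$ binary variables. This duplicates columns polynomially many times and preserves total unimodularity. Every run of the new program projects to a run of the old one. □

The construction uses a single scenario. Multiplying its shortage costs by a positive random factor of mean one gives examples with any number of scenarios and the same iteration counts.

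**Corollary 2** *On TU programs with simple recourse, binary first-stage variables and polynomially bounded data, either master can take $2^\kappa$ iterations on instances of size $\mathrm{poly}(\kappa)$ on which the other takes $\mathrm{poly}(\kappa)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule always selects a master whose iteration count is within a polynomial factor of the smaller one.*

**Proof:** An unsatisfiable formula makes the LP master slow and the IP master fast. For the reverse, apply Theorem 5 with parameter 1 to a formula with $\kappa$ variables and no clauses.

Finally, given $\varphi$, let $\kappa=|\varphi|$ and add $2\kappa$ unused variables. The LP master takes $L+2^\kappa+1$ iterations. The IP master takes $L+2$ iterations if $\varphi$ is unsatisfiable, and at least $4^\kappa$ otherwise. The proposed rule would thus decide satisfiability of all sufficiently long formulas. □

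## 6. Conclusions

Total unimodularity does not protect the L-shaped method from exponentially many iterations, and it does not make either master reliably better. The advantage of the IP master observed in [10] has no worst-case counterpart.

A master built from scenarios can use the structure that cuts lose. With a bounded first stage and relatively complete recourse, such masters stay TU, and a randomized method converges at a rate independent of the dimension and the number of scenarios.

The sample size (7) is a worst-case bound and is large. The method saves work only when $K$ is much larger still, and we have not tested it computationally. It remains open whether a sample of size nearly linear in $n$ suffices, whether the sample can be chosen deterministically in polynomial time, and whether the method extends to multistage programs.
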